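# Protecting Stochastic Bandits from Poisoning Attacks by Verifying Only the Total Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers $K$-armed stochastic bandits over $T$ rounds, where a strong attacker sees each action and its reward and then chooses what the learner is told. Earlier defenses let the learner verify individual rewards, and $B\ge K$ such verifications leave a worst-case regret of $\Omega(T\sqrt{K/B})$. We ask what happens if a verification instead returns the true *total* reward collected so far, as a bank balance would.

We count the verifications spent when nobody is attacking, and require low regret under every attack. For contamination budget $C$, we prove that the optimal regret with $B$ verified totals is, up to logarithmic factors,
$$\sqrt{KT}+\min\big\{KC,\;T,\;\kappa^{1-\rho}T^{\rho}\big\},\qquad \kappa=\frac{K^2}{\min\{B,K\}},\quad \rho=\frac1{2-2^{-B}}.$$
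Against unlimited contamination, one verified total therefore gives regret $\tilde O((KT)^{2/3})$, and $O(\log\log T)$ totals give $\tilde O(K\sqrt T)$. Our algorithm, Secure-Checksum, uses random pull counts so that a single number tests all of its estimates. An attack can make it spend only $O(K\log\log T)$ extra verifications. The matching lower bound comes from an attack that hides rewards and slowly pays them back, and it holds even when the verification times are secret and adaptive.

## 1 Introduction

Multi-armed bandit algorithms often receive their rewards and the reports of those rewards by different routes. An advertiser learns of each sale from a tracking service, while the money accumulates in a bank account. The reports are detailed but can be poisoned, and a small amount of poisoning forces standard algorithms into linear regret (Jun et al., 2018; Liu and Shroff, 2019). The balance is trustworthy, but it does not say which action earned what.

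Rangi et al. (2022) proposed to defend against poisoning by *verification*: in a limited number of rounds, the learner obtains the true reward of that round. They showed that $\Theta(\log T)$ verifications restore logarithmic regret on a fixed instance. In the worst case, however, $B\ge K$ verifications leave regret $\Omega(T\sqrt{K/B})$. Recovering the usual $\sqrt{KT}$ rate thus requires verifying a constant fraction of all rounds.

We study verification of the running total. The obvious way to use totals is to play one action at a time and verify after each. This simulates a batched bandit algorithm at a cost of $K$ verifications per batch, and it ignores the reports. It is not clear that one can do better. The attacker sees every true reward, so it always knows the total, and it can move reward between actions without changing the sum.

We show that the reports can be used nonetheless, and determine how much they help. Our contributions are as follows.

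- In Section 3 we characterize the optimal regret in all four parameters $T,K,B,C$, up to logarithmic factors (Theorem 1). The lower bound (Theorem 2) uses a *lapping attack*. It conceals the best action while keeping the reported total exactly right, with good probability, at whichever times the learner verifies.
- In Section 4 we give the matching algorithm, Secure-Checksum (Theorem 3). It needs one verification per batch instead of $K$. A single verification cannot give high-probability confidence intervals, so the analysis balances the harm done by a lie against the probability that the lie survives.
- We show that extra verifications under attack are unavoidable when $B<K$. A learner that always verifies fewer than $K$ times has linear regret (Proposition 1).

Section 5 compares these results with earlier work. The proofs are in the appendices.

## 2 Preliminaries and Problem Statement

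### 2.1 Poisoning Attacks on Stochastic Bandits

There are $K\ge2$ actions and $T\ge\max\{K,4\}$ rounds. Action $i$ has an unknown reward distribution on $[0,1]$ with mean $\mu_i$, and its gap is $\Delta(i)=\max_k\mu_k-\mu_i$. In round $t$ the learner selects $i_t$, and a true reward $r_t$ is drawn independently from that action's distribution. The learner sees only a report $r^o_t\in[0,1]$ chosen by the attacker.

The attacker is *strong*. It may know the instance, the algorithm and the whole past, including $i_t$ and $r_t$, and it may randomize. It does not know the learner's future random choices. It has *contamination budget* $C\in[0,\infty]$ if $\sum_t|r_t^o-r_t|\le C$ always holds.

The regret is $\mathbb E\sum_{t\le T}\Delta(i_t)$. We write $N_t(i)$ for the number of pulls of action $i$ up to round $t$. The notation $\tilde O,\tilde\Theta$ hides only constants and powers of $\log T$.

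### 2.2 Remedy via Verification of the Total Reward

After seeing the report of round $t$, the learner may *verify*, in which case it is told $\sum_{s\le t}r_s$. It need not announce this in advance.

A defense has to be paid for even when no attacker appears, and this is the cost that we limit. For an integer $B\ge1$, an algorithm has **verification budget $B$** if, on every instance and in the absence of attack, it verifies more than $B$ times with probability at most $1/T$. Exceeding the budget thus amounts to raising an alarm, and false alarms must be rare.

Let $R^*(T,K,B,C)$ be the smallest regret that an algorithm with verification budget $B$ can guarantee over all instances and all attackers with contamination budget $C$.

**Question 1:** *Can a verification budget that grows with neither $K$ nor $T$ guarantee sublinear regret against unlimited contamination?*

**Question 2:** *How does $R^*(T,K,B,C)$ depend on its four parameters?*

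Throughout, we use
$$L=\log(2KT),\qquad \bar M=\lceil\log_2\log_2T\rceil,\qquad \rho_B=\frac1{2-2^{-B}},$$
$$\kappa=\frac{K^2}{\min\{B,K\}},\qquad \Psi=\min\{T,\ \kappa^{1-\rho_B}T^{\rho_B}\}.$$
Note that $\Psi\ge\sqrt{KT}$. Since $\rho_m-\frac12\le2^{-m-1}$, we also have
$$T^{\rho_m-1/2}\le\sqrt2\qquad\text{for all }m\ge\bar M.\tag{1}$$

## 3 Tight Characterization of the Regret

The following theorem answers both questions.

**Theorem 1.** *For all $T,K,B,C$ as above,*
$$R^*(T,K,B,C)=\tilde\Theta\big(\sqrt{KT}+\min\{KC,\Psi\}\big).$$

For unlimited contamination and $T\ge K^2$, it gives the following rates.

| Verification budget | Optimal regret, up to logarithms |
|---|---|
| $B=1$ | $K^{2/3}T^{2/3}$ |
| $B=2$ | $K^{6/7}T^{4/7}$ |
| $\bar M\le B\le K$ | $K\sqrt{T/B}$ |
| $B\ge\max\{K,\bar M\}$ | $\sqrt{KT}$ |

The lower bound is Theorem 2 below. The upper bound is the better of Observation 1 and Theorem 3 in Section 4.

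### 3.1 The Lapping Attack

Suppose that action $i$ is Bernoulli with mean $\frac12+\delta$, and that all other actions are fair coins. The attacker can make action $i$ look fair by reporting some of its ones as zeros. We call such a round a *theft*. Thefts create a debt
$$D_t=\sum_{s\le t}(r_s-r_s^o),$$
and a verification exposes the attack whenever $D_t\ne0$.

While in debt, the attacker therefore occasionally reports a zero as a one, whichever action is being played. We call this a *repayment*. The name "lapping" is the accounting term for covering stolen receipts with later ones. Fast repayment distorts the reports, while slow repayment leaves the debt open to discovery.

Formally, fix $\delta\le1/8$, a repayment rate $\lambda\le1/4$, and a round $n$ after which repayment stops. In round $t$, put
$$a_t=2\delta\,\mathbf 1(i_t=i),\qquad b_t=\lambda\,\mathbf 1(D_{t-1}>0,\ t\le n),\qquad p_t=\frac{1-a_t}{2(1-a_t-b_t)}.$$
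Consider the joint law on $\{0,1\}^2$ given by
$$\mathbb P(r^o_t=1)=p_t,\qquad \mathbb P(r_t=1\mid r_t^o=0)=a_t,\qquad \mathbb P(r_t=0\mid r_t^o=1)=b_t.\tag{2}$$
Under this law, $\mathbb P(r_t=1)=a_t+p_t(1-a_t-b_t)=(1+a_t)/2$, which is the true mean of $i_t$. The attacker can therefore realize (2) by observing $r_t$ and drawing $r_t^o$ from its conditional law. The debt is never negative, and
$$0\le p_t-\tfrac12=\frac{b_t}{2(1-a_t-b_t)}\le b_t.\tag{3}$$
The attack uses no information about when the learner verifies.

### 3.2 Lower Bound on the Regret

Let $\mathbb P_0$ be the law of the game when every action is a fair coin and there is no attack. The next lemma says that lapping hides a gap of about $K/\sqrt{Bn}$ through round $n$, and afterwards for as long as the learner does not verify.

**Lemma 1.** *Let $0\le n\le n'\le T$ with $n'\ge1$. Let $F$ be the event that the learner verifies at most $B$ times in rounds $1,\dots,n$ and never in rounds $n+1,\dots,n'$. If $\mathbb P_0(F)\ge q>0$, then some Bernoulli instance and some attacker with contamination budget $C$ force regret at least*
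$$\frac{q^{5/2}}{25600\log T}\min\Big\{n',\ \frac{Kn'}B,\ \frac{Kn'}{\sqrt{Bn}},\ KC\Big\}.$$
*The third term is omitted when $n=0$.*

Taking $n=n'=T$ gives the dependence on $K/\sqrt B$. Locating a long interval without verification gives the exponent $\rho_B$.

**Theorem 2.** *There is an absolute constant $c>0$ such that*
$$R^*(T,K,B,C)\ \ge\ c\sqrt{KT}+\frac{c\,\min\{KC,\Psi\}}{\bar M^{7/2}\log T}.$$
*This remains true if the learner may exceed its budget with probability $1/2$ in the absence of attack.*

The regret in Lemma 1 is incurred before any verification contradicts the reports. Giving the learner more power once it has caught the attacker would therefore not help.

## 4 Verification based Algorithms

### 4.1 Two Baselines

When $C$ is small and known, it suffices to widen the confidence intervals. The idea is due to Lykouris et al. (2018); see Wang et al. (2025) for strong attackers.

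**Observation 1.** *UCB with index $\hat\mu_i+\sqrt{L/N_{t-1}(i)}+C/N_{t-1}(i)$, where $\hat\mu_i$ is the mean report of action $i$, never verifies and has regret $O(\sqrt{KTL}+KC\log T)$.*

The second baseline is standard batched elimination (Cesa-Bianchi et al., 2013; Gao et al., 2019), run on verified totals. We call it *Secure-Elimination*. In batch $j=1,\dots,\bar M$, it pulls each surviving action $k_j=\lceil(T/K)^{1-2^{-j}}\rceil$ times in a row and verifies after each action. It then discards every action whose true average in the batch is more than $2\sqrt{L/k_j}$ below the best one. After the last batch it commits to a survivor.

**Observation 2.** *Against every attacker, Secure-Elimination verifies at most $K\bar M$ times and has regret $O(\bar M\sqrt{KTL})$.*

Under attack, a cost of $K$ verifications cannot be avoided.

**Proposition 1.** *For every $K$ there is $c_K>0$ such that any algorithm that always verifies fewer than $K$ times has regret at least $c_KT$ for some instance and some attacker with unlimited contamination.*

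Our aim is to pay this cost only when an attack is actually under way.

### 4.2 Secure-Checksum

Suppose that the learner has formed estimates $\hat\mu_i$ from the reports. It now pulls each action a *random* number of times, verifies once, and compares the answer with the total that its estimates predict. Up to noise, the difference is a random linear combination of the errors $\mu_i-\hat\mu_i$. The attacker fixed these errors before the coefficients were drawn, so they cancel only by luck.

This luck is not negligible. An error that is $x$ times the resolution of the test can pass with probability of order $1/x$. The learner therefore cannot safely discard an action that looks bad. Instead it *freezes* the action's estimate and keeps testing it, with a number of pulls inversely proportional to its apparent gap. A false frozen estimate must then be lucky again in every later phase.

The parameters are
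$$M=\min\{B,\bar M\},\qquad G=\min\{K,\lfloor B/M\rfloor\},\qquad g=\lceil K/G\rceil,$$
$$\sigma=\Big(\frac{gKL}T\Big)^{\rho_M},\qquad A=\frac{100gL}\sigma,\qquad \eta_j=\sigma^{1-2^{-j}},\qquad \theta_j=2\sqrt{\frac{gAL}{\eta_{j-1}}}.$$
If $gKL>T$, the regret bound below is trivial and the algorithm plays arbitrarily without verifying. Otherwise $\sigma\le1$, and it runs as follows.

> **Algorithm 1: Secure-Checksum**
>
> 1. Split the actions into at most $G$ groups of size at most $g$. Each action starts *active*, with center $c_i=\frac12$, width $w_i=1$ and range $J_i=[0,1]$.
> 2. For each phase $j=1,\dots,M$, perform steps 3 to 5.
> 3. For each group $\Gamma$ in turn, run the following *test*.
>    - **Estimate.** Pull every $i\in\Gamma$, active or frozen, $m_i=\lceil A/w_i\rceil$ times. Let $\hat\mu_i$ be the mean of these reports.
>    - **Challenge.** Draw independent $U_i$ uniformly from $\{1,\dots,m_i\}$, and pull every $i\in\Gamma$ another $U_i$ times.
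>    - **Verify.** Let $Z$ be the increase of the true total during this test. Raise an alarm if $|Z-\sum_{i\in\Gamma}(m_i+U_i)\hat\mu_i|>\theta_j$, or if $\hat\mu_i\notin J_i$ for some $i\in\Gamma$. After an alarm, run Secure-Elimination for all remaining rounds.
> 4. Set $c_i=\hat\mu_i$ for every active $i$. Then let $c^*=\max_{i\in[K]}c_i$.
> 5. For every active $i$, set $w_i=\max\{\eta_j,(c^*-c_i)/3\}$ and replace $J_i$ by $J_i\cap[c_i-w_i,c_i+w_i]$. If $w_i>\eta_j$, declare $i$ *frozen*.
> 6. After phase $M$, play an action with the largest center until round $T$.

**Theorem 3.** *Secure-Checksum has verification budget $B$. Against every attacker, including one with unlimited contamination, it verifies at most $B+K\bar M$ times and has regret*
$$O\big(\Psi\,\bar M^{3/2}\sqrt{\log T}\big).$$

Secure-Checksum does not use $C$. Only the term $KC$ in the upper bound of Theorem 1 requires knowing it.

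## 5 Comparison of Verification Models

**No verification.** Lykouris et al. (2018) and Gupta et al. (2019) treat weak attackers, who move before seeing the action. Wang et al. (2025) treat strong attackers and obtain an additive term $KC$ for known $C$. These guarantees are vacuous for $C=\Theta(T)$. Theorem 1 shows that verified totals cap the term $KC$ at $\Psi$, and that they help by at most logarithmic factors below that level.

**Verification of single rewards.** This is the model of Rangi et al. (2022). Their Secure-BARBAR has regret $\tilde O(\min\{C,T/\sqrt B\})$ against weak attackers, suppressing the dependence on $K$ and the gaps. Later work verifies individual observations in cooperative bandits (Shi, 2026), best-arm identification (Ao et al., 2026) and Gaussian process bandits (Wu, 2026).

Two consecutive totals reveal one reward, so our primitive is the stronger one and our results do not contradict the lower bounds of Rangi et al. The improvement is not an artifact of how we count the budget, because their bound $\Omega(T\sqrt{K/B})$ also holds under our convention. Their attacker replaces unverified rewards by fair coins. If one stops the game at the $(B+1)$-th request, the KL divergence from $\mathbb P_0$, averaged over the choice of an action raised by $\delta\le1/4$, is still at most $3\delta^2B/K$.

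**Batches, switches and aggregated feedback.** The exponent $\rho_B$, the associated time grid and the pigeonhole argument on that grid come from bandits with $B+1$ batches (Perchet et al., 2016; Gao et al., 2019). There, each batch returns trusted statistics for every action. With a limited number of switches, each improvement of the exponent likewise costs about $K$ switches (Simchi-Levi and Xu, 2019). Here it costs one trusted number, and the price is that $K$ is replaced by $\kappa$. Pike-Burke et al. (2018) study sums of delayed rewards, observed in every round and without an attacker.

**Borrowed ideas.** Testing a claimed vector by a random linear combination goes back to Freivalds (1977). Goldwasser et al. (2021) study when checking a learned answer is cheaper than learning it. Limiting the use of a trusted resource in honest runs follows the optimistic protocols of Asokan et al. (1997). Never discarding an action is a principle of BARBAR (Gupta et al., 2019). The harmonic sum in Appendix A resembles the one in cup-emptying games (Dietz and Sleator, 1987).

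## 6 Conclusions

We determined, up to logarithmic factors, the value of verifying the total reward in a poisoned stochastic bandit. As far as the exponent of $T$ is concerned, one verified total together with untrusted reports is worth a whole batch of trusted observations. The lapping attack shows that it is worth no more, and that the extra dependence on $K$ is necessary.

Three questions remain open. The first is the optimal regret when a budget $B\ge K$ must also be respected under attack. The second is the gap-dependent regret when $B<K$. The third is the exact power of the logarithm in Theorem 1.

## Appendix A. Proof of Lemma 1

Assume $C>0$, since otherwise there is nothing to prove. Set
$$\delta=\frac{q^{3/2}}{3200\log T}\min\Big\{1,\frac KB,\frac K{\sqrt{Bn}},\frac{KC}{n'}\Big\},\qquad \lambda=\frac{800B\delta\log T}{qK}.$$
Then $\delta\le1/8$ and $\lambda\le1/4$. For each action $i$, define three laws for the first $n'$ rounds.

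- $\mathbb P_i$ is the real game. Action $i$ has mean $\frac12+\delta$ and the others have mean $\frac12$. The attacker follows (2). It becomes truthful after round $n'$, or as soon as a lie would exceed its budget $C$.
- $\tilde{\mathbb P}_i$ is the same, except that the attacker ignores $C$ and each verification returns the *reported* total.
- $\mathbb Q_i$ is the same as $\tilde{\mathbb P}_i$, except that $p_t$ is replaced by $\frac12$ in (2). Here the $r_t$ are only auxiliary variables.

Call the learner's random seed together with the reports its *view*. Under $\mathbb Q_i$, the view has the same law as under $\mathbb P_0$, and it determines all actions and verification times. We can generate $\mathbb Q_i$ by drawing the view first and then tossing independent coins:

- Each round with $i_t=i$ and report $0$ is a theft with probability $2\delta$.
- Each round $t\le n$ with report $1$ is an *opportunity* with probability $\lambda$. An opportunity is a repayment if $D_{t-1}>0$.

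**Step 1: The reports look honest.** For $0\le x\le\frac14$, the Bernoulli divergence satisfies
$$\mathrm{kl}(\tfrac12,\tfrac12+x)=-\tfrac12\log(1-4x^2)\le3x^2.$$
Let $Y$ be the number of rounds $t\le n$ with $D_{t-1}>0$. By (3) and the chain rule,
$$\mathrm{KL}(\mathbb Q_i\|\tilde{\mathbb P}_i)\le3\lambda^2\,\mathbb E_{\mathbb Q_i}Y.$$
Under $\mathbb Q_i$, each round counted by $Y$ is a repayment with conditional probability $\lambda/2$. Each pull of $i$ is a theft with conditional probability $\delta$. Repayments never outnumber thefts, so $\frac\lambda2\mathbb E_{\mathbb Q_i}Y\le\delta\,\mathbb E_0N_n(i)$. Since $\sum_iN_n(i)=n$, Pinsker's and Jensen's inequalities give
$$\frac1K\sum_i\mathrm{TV}(\mathbb Q_i,\tilde{\mathbb P}_i)\le\sqrt{\frac{3\lambda\delta n}K}=\sqrt{\frac{2400B\delta^2n\log T}{qK^2}}\le\frac q{12}.\tag{4}$$

**Step 2: Verifications rarely find a debt.** Fix $\tau\le n$. Let $o(t,\tau)$ be the number of opportunities in $(t,\tau]$, and let $h(t,\tau)$ be the number of reported ones there.

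Suppose that $D_\tau>0$, and let $s<\tau$ be the last time with $D_s=0$. Round $s+1$ is a theft, and every opportunity in $(s,\tau]$ is a repayment. If this interval contains $k$ thefts, it therefore contains at most $k-1$ opportunities. Each of these thefts has $1+o(t,\tau)\le k$, so
$$\mathbf 1(D_\tau>0)\le\sum_{t\le\tau}\frac{\mathbf 1(t\text{ is a theft})}{1+o(t,\tau)}.$$

Given the view, $o(t,\tau)$ is binomial with parameters $h(t,\tau)$ and $\lambda$, and is independent of the thefts. Moreover,
$$\mathbb E\frac1{1+\mathrm{Bin}(h,\lambda)}=\frac{1-(1-\lambda)^{h+1}}{\lambda(h+1)}\le\frac1{\lambda(h+1)}.$$
Each round can be a theft for only one value of $i$. Hence, for every view,
$$\sum_i\mathbb Q_i(D_\tau>0\mid\text{view})\le\frac{2\delta}\lambda H_\tau,\qquad H_\tau=\sum_{t\le\tau}\frac1{1+h(t,\tau)}.\tag{5}$$

By Hoeffding's inequality and a union bound, with $\mathbb P_0$-probability at least $1-1/T$, at least a quarter of the reports are ones in every interval of length at least $24\log T$. On this event, for all $\tau$,
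$$H_\tau\le(24\log T+1)+4(1+\log T).$$
Also $H_\tau\le T$ always. Thus $\mathbb E_0\max_\tau H_\tau\le28\log T+6\le33\log T$.

Let $X$ be the event that $F$ holds and that $D_\tau>0$ at some verification time $\tau\le n'$. On $F$ there are at most $B$ verification times up to $n'$. They are all at most $n$ and are determined by the view. So (5) yields
$$\frac1K\sum_i\mathbb Q_i(X)\le\frac{66B\delta\log T}{\lambda K}\le\frac q{12}.\tag{6}$$

**Step 3: The contamination is small.** Let $X'$ be the event that the contamination up to round $n'$ exceeds $C$. The contamination is at most twice the number of thefts. By Markov's inequality,
$$\frac1K\sum_i\mathbb Q_i(X')\le\frac{2\delta n'}{KC}\le\frac q{12}.\tag{7}$$

**Step 4: Bounding the regret.** Let $F_i=F\cap\{N_{n'}(i)\le n'/2\}$. At most one action is pulled more than $n'/2$ times, so
$$\frac1K\sum_i\mathbb Q_i(F_i)=\frac1K\sum_i\mathbb P_0(F_i)\ge\frac q2.$$
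Run $\mathbb P_i$ and $\tilde{\mathbb P}_i$ with the same randomness. If the latter run lies in $F_i\setminus(X\cup X')$, the two runs coincide through round $n'$. Combining this with (4), (6) and (7),
$$\frac1K\sum_i\mathbb P_i\big(N_{n'}(i)\le n'/2\big)\ge\frac q2-3\cdot\frac q{12}=\frac q4.$$
For some $i$, the regret is therefore at least $q\delta n'/8$. This is the claimed bound. ∎

## Appendix B. Proof of Theorem 2

Without an attack, verification gives no additional information. The classical lower bound then applies: for $T\ge K\ge2$, every algorithm has regret $\Omega(\sqrt{KT})$ on some Bernoulli instance (Auer et al., 2002, proof of Theorem 5.1). It remains to obtain the second term. We use only that, under $\mathbb P_0$, the learner verifies at most $B$ times with probability at least $1/2$.

**Case 1: $B\ge\bar M$.** By (1), $\Psi\le\sqrt2\min\{T,\sqrt{\kappa T}\}$. If $B>K$, then $\kappa=K$ and the classical bound suffices. If $B\le K$, apply Lemma 1 with $n=n'=T$ and $q=\frac12$. The minimum in the lemma equals $\min\{T,\sqrt{\kappa T},KC\}$, as required.

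**Case 2: $B<\bar M$ and $T\le K^2$.** Apply Lemma 1 with the same parameters. The minimum is at least $\min\{T/B,KC\}$, and $\Psi\le T$.

**Case 3: $B<\bar M$ and $T>K^2$.** Let $x=(T/K^2)^{\rho_B}$. Since $\kappa\le K^2$, we have $\Psi\le K^2x$. Define
$$n_0=0,\qquad n_j=\big\lfloor K^2x^{2-2^{1-j}}\big\rfloor\quad(1\le j\le B+1).$$
This sequence is nondecreasing and ends at $n_{B+1}=T$. It satisfies
$$n_j\ge\frac{K^2x}2\quad(j\ge1),\qquad \frac{Kn_j}{\sqrt{n_{j-1}}}\ge\frac{K^2x}2\quad(j\ge2).$$

A run with at most $B$ verifications has none in at least one of the $B+1$ intervals $(n_{j-1},n_j]$. For some fixed $j$, Lemma 1 therefore applies with $n=n_{j-1}$, $n'=n_j$ and $q=1/(2B+2)$. Its minimum is at least $\min\{K^2x/(2B),KC\}$. The regret is thus
$$\Omega\Big(\frac{\min\{\Psi,KC\}}{B^{7/2}\log T}\Big),$$
and $B<\bar M$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

We use Hoeffding's inequality in the following form. If $S$ is a sum of at most $k$ independent centered variables, each with range of length at most $1$, then
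$$\mathbb P(|S|>\sqrt{kL})\le2e^{-2L}=\frac1{2K^2T^2}.\tag{8}$$

Assume for now that $gKL\le T$. For the analysis, let the phases continue past round $T$ if necessary. This can only increase the regret and the number of verifications.

The parameters satisfy
$$1=\eta_0\ge\eta_1\ge\dots\ge\eta_M\ge\sigma,\qquad \eta_j=\sqrt{\sigma\eta_{j-1}},\qquad 5\theta_j=\frac{A\eta_j}{\eta_{j-1}},\qquad\theta_j\ge1.\tag{9}$$
During the tests of phase $j$, all widths lie in $[\eta_{j-1},1]$, and active actions have width exactly $\eta_{j-1}$. Hence $m_i\le2A/w_i$, and a test lasts at most $4gA/\eta_{j-1}=\theta_j^2/L$ rounds.

As long as there is no alarm, the ranges $J_i$ ensure that
$$\text{every center, and hence }c^*,\text{ stays within }\eta_l\text{ of its value at the end of phase }l.\tag{10}$$
This includes $l=0$, which refers to the initial values.

There are at most $MG\le B$ tests, with one verification each. By Observation 2, an alarm adds at most $K\bar M$ verifications.

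**Step 1: False alarms are rare.** Suppose there is no attack. In a test,
$$Z-\sum_{i\in\Gamma}(m_i+U_i)\hat\mu_i=\sum_{i\in\Gamma}\Big[\sum_{\text{challenge pulls of }i}(r_t-\mu_i)-\frac{U_i}{m_i}\sum_{\text{estimation pulls of }i}(r_t-\mu_i)\Big].$$
Conditionally on the history before the test and on the $U_i$, inequality (8) applies to this sum. It also applies to each estimate. There are at most $KM$ tests and $KM$ estimates. So, with probability at least $1-1/T$, every such sum is at most $\theta_j$ in absolute value and every estimate satisfies
$$|\hat\mu_i-\mu_i|\le\sqrt{L/m_i}\le\tfrac1{10}\sqrt{\sigma w_i}.\tag{11}$$

We check that on this event no estimate leaves its range. For an action that is active in phase $j$, the bound in (11) is $\eta_j/10$. Thus every center and width $(c,w)$ ever assigned to action $i$ satisfy $|c-\mu_i|\le w/2$. This also holds for the initial pair.

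Widths do not increase while an action stays active. If it is frozen in phase $l$, then (10) gives $c^*-c_i\le3\eta_{l-1}+2\eta_{l-1}$, so its final width is at most $2\eta_{l-1}$. The current width is therefore at most twice any earlier width $w$. Since $\sigma\le w$, (11) shows that every later estimate is within $\sqrt{2\sigma w}/10\le w/2$ of $\mu_i$, and so lies in $[c-w,c+w]$.

Hence no alarm is raised on this event, and the algorithm has verification budget $B$.

**Step 2: Large errors rarely survive.** Now fix an arbitrary attacker. Let $\mathcal G$ be the event that every test performed satisfies
$$\Big|Z-\sum_{i\in\Gamma}(m_i+U_i)\mu_i\Big|\le\theta_j.$$
The pulls within a test depend only on the $m_i$ and $U_i$, and the $U_i$ are independent of that test's rewards. So (8) gives $\mathbb P(\mathcal G)\ge1-1/T$.

For a test in phase $j$, put $v_i=\mu_i-\hat\mu_i$ and
$$E=\max\Big\{1,\ \max_{i\in\Gamma}\frac{m_i|v_i|}{5\theta_j}\Big\}.$$
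Both are determined before the $U_i$ are drawn. By (9) and $m_i\ge A/w_i$,
$$|v_i|\le E\,w_i\,\frac{\eta_j}{\eta_{j-1}}\qquad\text{for all }i\in\Gamma.\tag{12}$$

Let $\mathcal H$ be the event $|\sum_{i\in\Gamma}(m_i+U_i)v_i|\le2\theta_j$. On $\mathcal G$, passing the test implies $\mathcal H$. Condition on the history before the $U_i$ are drawn, and take any $i$ with $v_i\neq0$. Once the other counts are fixed, at most $4\theta_j/|v_i|+1\le5\theta_j/|v_i|$ values of $U_i$ lead to $\mathcal H$. The conditional probability of $\mathcal H$ is therefore at most $1/E$.

It follows that the running product of the variables $E\,\mathbf 1_{\mathcal H}$, taken over the tests in order, is a nonnegative supermartingale starting at $1$.

Let $\mathcal N_j$ be the event that phases $1,\dots,j$ raise no alarm. On $\mathcal N_j$, let $W_j\ge1$ be the product of the factors $E$ over all tests in these phases, with $W_0=1$. We have shown that
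$$\mathbb E\big[W_j\mathbf 1(\mathcal N_j\cap\mathcal G)\big]\le1.\tag{13}$$

**Step 3: Widths control the true gaps.** We claim that on $\mathcal N_j$, at the end of phase $j$,
$$\Delta(i)\le8w_iW_j\qquad\text{for all }i.\tag{14}$$
This is trivial for $j=0$, so let $j\ge1$.

If $i$ is still active, then (12) and step 5 of the algorithm give
$$|c_i-\mu_i|\le\eta_jW_j,\qquad0\le c^*-c_i\le3w_i.\tag{15}$$

Suppose instead that $i$ was frozen at the end of phase $l\le j$. It was active during that phase, so (12) gives $|c_i-\mu_i|\le\eta_lW_l$.

Assume that $|c_i-\mu_i|>2w_i$. In each phase $k$ with $l<k\le j$, the new estimate lies within $w_i$ of $c_i$, so its error exceeds $w_i$. By (12), the test containing $i$ has $E\ge\eta_{k-1}/\eta_k$. Thus $\eta_kW_k\ge\eta_{k-1}W_{k-1}$, and by induction $\eta_lW_l\le\eta_jW_j$.

Also, $c^*-c_i=3w_i$ held at the moment of freezing. By (10), $c^*$ has since moved by at most $\eta_l<w_i$. Every frozen action therefore satisfies
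$$|c_i-\mu_i|\le\max\{2w_i,\eta_jW_j\},\qquad2w_i\le c^*-c_i\le4w_i.\tag{16}$$

By (15) and (16), every action satisfies
$$c^*-6w_i-\eta_jW_j\le\mu_i\le c^*+\eta_jW_j.$$
Hence $\Delta(i)\le6w_i+2\eta_jW_j\le8w_iW_j$, which proves (14).

**Step 4: Bounding the regret.** Phase $j$ takes place only on $\mathcal N_{j-1}$, and it pulls action $i$ at most $4A/w_i$ times. By (14), the gaps of its pulls sum to at most $32AKW_{j-1}$.

By (16), an action with the largest center is active. The action chosen in step 6 thus has width $\eta_M$ and contributes at most $8T\eta_MW_M$.

The complement of $\mathcal G$ contributes at most $1$ in expectation. Using (13) and Observation 2, the regret is at most
$$32AKM+8T\eta_M+1+O(\bar M\sqrt{KTL}).$$
By the choice of $\sigma$,
$$\frac{AK}{100}=T\eta_M=(gKL)^{1-\rho_M}T^{\rho_M}.$$
The regret is therefore
$$O\big(M(gKL)^{1-\rho_M}T^{\rho_M}+\bar M\sqrt{KTL}\big).$$
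This bound also holds when $gKL>T$, because its first term then exceeds $T$.

If $\kappa>T$, then $\Psi=T$ and the regret bound of the theorem is trivial. Otherwise, $G\ge\min\{B,K\}/(2M)$ gives $gK\le4M\kappa$. Using $1-\rho_M\le\frac12$, and (1) when $M<B$, we get
$$(gKL)^{1-\rho_M}T^{\rho_M}\le\sqrt{4ML}\;\kappa^{1-\rho_M}T^{\rho_M}\le\sqrt{8ML}\;\Psi.$$
Since $\sqrt{KT}\le\Psi$ and $L=O(\log T)$, the theorem follows. ∎

## Appendix D. Proofs of Observations 1 and 2

**Observation 1.** Pull each action once at the start. By (8), with probability at least $1-1/T$, the mean of the first $k$ true rewards of each action is within $\sqrt{L/k}$ of its expectation, for all $k\le T$. The mean report differs from this mean by at most $C/k$.

On this event every index is an upper bound on the true mean. A pull of an action with $k$ earlier pulls then has gap at most $2\sqrt{L/k}+2C/k$. Summing over pulls bounds the regret by $K+4\sqrt{KTL}+2KC(1+\log T)+1$. ∎

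**Observation 2.** There are at most $K\bar M$ verifications. By (8), with probability at least $1-1/T$, every true average in batch $j$ is within $\sqrt{L/k_j}$ of its mean, for all $j$. On this event an optimal action is never discarded, and the survivors of batch $j$ have gap at most $4\sqrt{L/k_j}$.

The first batch costs at most $Kk_1\le2\sqrt{KT}$. Batch $j+1$ costs at most $4Kk_{j+1}\sqrt{L/k_j}\le8\sqrt{KTL}$. Since $k_{\bar M}\ge T/(2K)$, the final commitment costs at most $4\sqrt{2KTL}$. The same bounds hold if the algorithm starts immediately after a verification and is cut off at round $T$. ∎

## Appendix E. Proof of Proposition 1

Let $v$ be uniform on the unit sphere of $\mathbb R^K$, and let action $i$ have the deterministic reward $(1+v_i)/2$. The attacker always reports $0$. Fix the learner's random seed. A verification in round $t$ then reveals exactly $\langle N_t,v\rangle$, where $N_t$ is the vector of pull counts.

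Ignore queries that are linear combinations of earlier ones. At the end of the game, add queries along coordinate vectors until there are $K-1$ independent queries. Orthonormalize them in order, and complete the basis with a unit vector $z$.

Each basis vector is determined by the coordinates of $v$ along the earlier ones. Given those coordinates, the remaining component of $v$ is rotation invariant in the orthogonal complement. Hence the coordinate vector of $v$ in this adaptive basis is again uniform on the sphere.

Write $v=v_0+sz$ with $v_0\perp z$. The first $K-1$ coordinates determine $v_0$, $z$, $|s|$ and all of the learner's actions. Given them, the sign of $s$ is uniform. With a probability $p_K>0$ that depends only on $K$, we have $\|v_0\|\le1/(16\sqrt K)$, and then $|s|\ge\frac12$.

The unit vector $z$ is orthogonal to a nonzero vector with nonnegative entries. Thus $\max_iz_i\ge0\ge\min_iz_i$, and so $\max_iz_i-\min_iz_i\ge1/\sqrt K$. On the event above, averaging over the sign of $s$ gives, for every action $a$,
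$$\mathbb E\big[\max_iv_i-v_a\ \big|\ \text{first }K-1\text{ coordinates}\big]\ge\frac{|s|}2\big(\max_iz_i-\min_iz_i\big)-2\|v_0\|\ge\frac1{8\sqrt K}.$$
Since $\Delta(a)=(\max_iv_i-v_a)/2$, the regret averaged over $v$ and the seed is at least $p_KT/(16\sqrt K)$. Some fixed $v$ attains this bound. ∎
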